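# A Polynomial-time Approximation Scheme for Cost-sensitive Multiclass Linear Classification with Log-concave Inputs and Bounded Relabeling Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Reductions such as cost-sensitive one-versus-one split a multiclass task into smaller ones, but they do not say when the task can be solved efficiently. We give an end-to-end guarantee. Assume that the inputs follow an unknown log-concave distribution on $\mathbb R^d$, that the $K$ costs of each example lie in $[0,1]$, and that the relabeling distributions of Lin's cost transformation have bounded entropy. For every fixed $\gamma>0$, we learn a classifier of cost at most $(1+\gamma)\mathrm{OPT}+\epsilon$ in time polynomial in $d$, $K$ and $1/\epsilon$. Here $\mathrm{OPT}$ is the cost of the best multiclass linear classifier. The learned classifier need not be linear, and the degree of the polynomial depends on $\gamma$ and the entropy bound. Regular classification with adversarial labels has entropy zero, and there the best previous polynomial-time guarantee was $\tilde O(K\cdot\mathrm{OPT})+\epsilon$. The proof replaces pairwise comparisons by matches among a constant number of labels, and solves the matches through a new transportation inequality for log-concave measures. For statistical query algorithms, the exponent must grow with the entropy.

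**Keywords:** cost-sensitive classification, agnostic learning, log-concave distributions, meta-learning

## 1. Introduction

The price of a wrong prediction usually depends on which wrong prediction is made. A diagnosis may be incorrect and still lead to the right treatment, and a product filed under a neighboring category may still be found. In such applications there are many labels, a few of which are nearly as good as the best one. Which labels these are, and how much is at stake, changes from one example to the next.

Two lines of research bear on this setup. The first reduces it to simpler tasks (Beygelzimer et al., 2005, 2009; Langford and Beygelzimer, 2005). In particular, Lin (2014) converts a cost vector to a relabeling distribution of minimum entropy, and derives from it the cost-sensitive one-versus-one algorithm (CSOVO). He shows that cost-sensitive and regular classification are equivalent in terms of regret, but observes that the ambiguity of relabeling can make learning harder. The regret equivalence leaves open whether an efficient learner can cope with this ambiguity.

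The second line seeks efficient algorithms that compete with the best linear classifier under an assumption on the inputs. For two classes, Awasthi et al. (2017) obtain error $O(\mathrm{OPT})+\epsilon$ for homogeneous halfspaces under isotropic log-concave inputs; see Zheng (2026) for affine halfspaces. Daniely (2015) obtains $(1+\gamma)\mathrm{OPT}+\epsilon$ under the uniform distribution on the sphere. For $K$ classes and the regular error, the guarantees are as follows.

| work | inputs | error, up to $+\epsilon$ | time |
|---|---|---|---|
| Diakonikolas et al. (2025) | Gaussian | $O(\mathrm{OPT})$ | $\mathrm{poly}(d)\,2^{\mathrm{poly}(K/\epsilon)}$ |
| Diakonikolas et al. (2026a) | Gaussian | $\tilde O(K^{3/2}\sqrt{\mathrm{OPT}})$ | polynomial |
| Diakonikolas et al. (2026b) | log-concave | $\tilde O(K\cdot\mathrm{OPT})$ | polynomial |
| Diakonikolas et al. (2026b) | log-concave | $O(K\cdot\mathrm{OPT})$ | quasi-polynomial |
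| this paper | log-concave | $(1+\gamma)\mathrm{OPT}$ | polynomial for fixed $\gamma$ |

Diakonikolas et al. (2026a) ask for the best error attainable in time $\mathrm{poly}(d,K,1/\epsilon)$. Error $\mathrm{OPT}+\epsilon$ is excluded even for two classes and Gaussian inputs, assuming the subexponential hardness of learning with errors (Diakonikolas et al., 2023).

We show that every factor above 1 is attainable under every log-concave input distribution. The result also holds for example-dependent costs, provided that the ambiguity of Lin's relabeling is bounded by a constant. Nothing else is assumed about how the costs depend on the input.

The proof has three parts. A cost transformation turns an additive guarantee into a multiplicative one. A generalization of one-versus-one reduces $K$ labels to a constant number. Finally, we solve the resulting small tasks, whose inputs are no longer log-concave but have density at most $M$ relative to a log-concave distribution. The main technical step confines the search for a useful direction to $O(\log M)$ dimensions, so that exhaustive search takes time polynomial in $M$.

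Section 2 states the result. Sections 3, 4 and 5 carry out the three parts. Section 6 treats unbounded ambiguity, and Section 7 concludes.

## 2. Problem Setup

**Definition 1** *(cost-sensitive linear classification)* Let $\mathcal D$ be a distribution of examples $(\mathbf x,\mathbf c)\in\mathbb R^d\times[0,1]^K$. A randomized classifier $\pi$ maps each input to a distribution on $\{1,\dots,K\}$. Its cost is
$$E(\pi)=\mathbb E\sum_\ell \pi(\mathbf x)[\ell]\,\mathbf c[\ell].$$
A *linear classifier* is a function $f(\mathbf x)=\operatorname{argmax}_\ell(\mathbf a_\ell\cdot\mathbf x+b_\ell)$, with ties going to the smallest label. We write $\mathrm{OPT}=\inf_f E(f)$.

The transformation of Lin (2014) relabels an example as $\ell$ with probability proportional to $c_{\max}-\mathbf c[\ell]$. We measure how spread out this distribution is.

**Definition 2** *(ambiguity)* The ambiguity of a non-constant cost vector is
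$$A(\mathbf c)=\sum_{\ell=1}^K\frac{c_{\max}-\mathbf c[\ell]}{c_{\max}-c_{\min}}.$$
A constant cost vector has ambiguity 1.

The largest relabeling probability is $1/A(\mathbf c)$. Hence relabeling entropy at most $H$ implies $A(\mathbf c)\le e^H$. Regular classification has ambiguity 1, and so does weighted classification with arbitrary weights. If at most $m$ labels cost less than $c_{\max}$, the ambiguity is at most $m$, whatever their costs are.

**Theorem 3 (approximation scheme)** *For every $A\ge1$ and $\gamma\in(0,1)$, there are a constant $C$ and an algorithm with the following property. Suppose that the $\mathbf x$-marginal of $\mathcal D$ has a log-concave density and that $A(\mathbf c)\le A$ almost surely. Given $\epsilon\in(0,1)$ and independent examples from $\mathcal D$, the algorithm runs in time $(dK/\epsilon)^C$. With probability at least $0.99$, it returns a randomized classifier $\hat\pi$, evaluable in the same time, such that*
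$$E(\hat\pi)-\mathbb E\,c_{\min}\le(1+\gamma)\bigl(\mathrm{OPT}-\mathbb E\,c_{\min}\bigr)+\epsilon .$$
*In particular, $E(\hat\pi)\le(1+\gamma)\mathrm{OPT}+\epsilon$.*

We use two conventions. First, a *constant* may depend on the fixed parameters of a statement, but never on $d$, $K$, $\epsilon$, the density bound $M$, or the distribution. Time counts arithmetic operations on real numbers. Some constants come from compactness, and we do not estimate $C$.

Secondly, every step uses fresh examples. We condition only on events of inverse-polynomial probability, by rejection sampling, and we estimate only expectations with polynomially bounded variance. Each estimate therefore reaches any inverse-polynomial accuracy and failure probability in polynomial time. There are polynomially many steps, so we argue on the event that they all succeed.

## 3. Cost Transformation

We first replace a cost vector by a small set of acceptable labels. A *set example* is a triple $(\mathbf x,S,w)$ with $S\subseteq\{1,\dots,K\}$ and $w\in[0,1]$. The loss of a classifier on set examples is
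$$L(\pi)=\mathbb E\bigl[w\cdot\pi(\mathbf x)(S^c)\bigr].$$
Examples of weight zero are kept, so reweighting never changes the $\mathbf x$-marginal.

**Definition 4** *(additive learner)* An $(s,\delta)$-additive learner receives $\epsilon$ and set examples with $|S|\le s$ and a log-concave $\mathbf x$-marginal. In time $\mathrm{poly}(d,K,1/\epsilon)$, it returns $\pi$ such that
$$L(\pi)\le L(f)+\delta\,\mathbb E w+\epsilon\quad\text{for every linear classifier } f.$$

Algorithm 1 removes the term $\delta\,\mathbb Ew$. Thresholding the costs goes back to Langford and Beygelzimer (2005), and step 2 is boosting by online gradient ascent (Zinkevich, 2003; Brukhim et al., 2020).

**Algorithm 1: Threshold, Reweight and Trim**

Set $\beta=\gamma/4$, $s=\lceil A/\beta\rceil$, $\delta=\beta/(s+1)$ and $T=\lceil16/\epsilon^2\rceil$.

1. Shift each cost vector so that $c_{\min}=0$, and draw $\theta$ uniformly from $[0,1]$. If $\theta<(1-\beta)c_{\max}$, let $w=1$ and $S=\{\ell:\mathbf c[\ell]\le\theta\}$. Otherwise let $w=0$ and $S=\emptyset$.
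2. Let $u_1=0$. For $k=1,\dots,T$:
   - Run the $(s,\delta)$-additive learner on $(\mathbf x,S,wu_k)$ with accuracy $\epsilon/4$ to get $\pi_k$.
   - Define, as functions of the example, $e_k=\pi_k(\mathbf x)(S^c)-\delta$ and $u_{k+1}=\operatorname{clip}_{[0,1]}(u_k+e_k/\sqrt T)$.
3. Let $\bar\pi=\frac1T\sum_k\pi_k$. Return $\hat\pi(\mathbf x)[\ell]\propto(\bar\pi(\mathbf x)[\ell]-\delta)_+$, with an arbitrary prediction if all these numbers vanish.

**Theorem 5 (additive to multiplicative)** *Given an $(s,\delta)$-additive learner, Algorithm 1 has the property stated in Theorem 3.*

**Proof** Shifting preserves the ambiguity and subtracts $\mathbb Ec_{\min}$ from the cost of every classifier, so assume $c_{\min}=0$. Each $\ell\in S$ has $c_{\max}-\mathbf c[\ell]>\beta c_{\max}$, and hence $|S|\le s$. Moreover,
$$\mathbb E_\theta\bigl[w\,\mathbf 1\{\ell\notin S\}\bigr]=\min\{\mathbf c[\ell],(1-\beta)c_{\max}\}.$$
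Therefore $(1-\beta)E(\pi)\le L(\pi)\le E(\pi)$ for every $\pi$.

For each example and each $u\in[0,1]$, expanding $(u_{k+1}-u)^2$ and summing over $k$ gives $\sum_k(u-u_k)e_k\le\sqrt T$. Maximizing over $u$ yields
$$\bigl(\bar\pi(\mathbf x)(S^c)-\delta\bigr)_+\le\frac1T\sum_ku_ke_k+\frac\epsilon4 .$$
Since $u_k\le1$, the learner guarantees $\mathbb E[wu_ke_k]\le L(f)+\epsilon/4$ for every linear $f$. Thus
$$\mathbb E\bigl[w\,(\bar\pi(\mathbf x)(S^c)-\delta)_+\bigr]\le L(f)+\epsilon/2. \tag{1}$$

Fix an example and let $m=\bar\pi(\mathbf x)(S^c)$. Before normalization, step 3 leaves mass at most $(m-\delta)_+$ outside $S$ and at least $1-m-s\delta$ inside $S$. Consequently,
$$\hat\pi(\mathbf x)(S^c)\le\frac{(m-\delta)_+}{1-(s+1)\delta}. \tag{2}$$
Indeed, the left side is zero if $m\le\delta$, and the right side is at least 1 if $m\ge1-s\delta$. Between these values, (2) follows by substituting the two mass bounds.

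Combining (1) and (2), we get $E(\hat\pi)\le(1-\beta)^{-2}(E(f)+\epsilon/2)\le(1+\gamma)E(f)+\epsilon$. ∎

## 4. Cost-sensitive Matches

We now construct an additive learner from learners that handle a constant number of labels.

### 4.1. From Pairs to Matches

One-versus-one trains a classifier for every pair of labels. We train one for every nonempty set $\Lambda$ of at most $t$ labels, which we call a *match*. There are at most $K^t$ matches.

**Definition 6** *(match learner)* A $(t,\delta)$-match learner receives $\epsilon$ and examples $(\mathbf x,\mathbf r)$ with rewards $\mathbf r\in[0,1]^\Lambda$, where $|\Lambda|\le t$ and the $\mathbf x$-marginal is log-concave. In time $\mathrm{poly}(d,1/\epsilon)$, it returns $h:\mathbb R^d\to\Lambda$ such that every linear classifier $f$ on $\Lambda$ satisfies
$$\mathbb E\,\mathbf r[h(\mathbf x)]\ge\mathbb E\,\mathbf r[f(\mathbf x)]-\delta\sum_{\ell\in\Lambda}\mathbb E\,\mathbf r[\ell]-\epsilon .$$

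A randomized classifier $\pi$ selects the contestants. Let $\rho_\Lambda(\mathbf x)$ be the probability that $t$ independent draws from $\pi(\mathbf x)$ form the set $\Lambda$. For a family $h=(h_\Lambda)$, the winner has distribution
$$\pi^h(\mathbf x)[\ell]=\sum_\Lambda\rho_\Lambda(\mathbf x)\,\mathbf 1\{h_\Lambda(\mathbf x)=\ell\}.$$
Suppressing $\mathbf x$, we have
$$\pi^h[\ell]\le\sum_{\Lambda\ni\ell}\rho_\Lambda=1-(1-\pi[\ell])^t\le t\,\pi[\ell]. \tag{3}$$

Let $W=\mathbb Ew$. If $W\le\epsilon$, every classifier satisfies Definition 4. After estimating $W$, we may therefore assume $W\ge\epsilon/2$.

**Algorithm 2: Cost-sensitive Matches**

Set $t=\lceil5s/\delta\rceil$ and $\eta=1/(2t^2)$, and start with the uniform $\pi$. All training uses the $(t,\frac1{2t})$-match learner with accuracy $\epsilon/(4tK^t)$.

1. For each $\Lambda$, train $h_\Lambda$ with rewards $\mathbf r_\Lambda[\ell]=w\rho_\Lambda\mathbf 1\{\ell\in S\}/(t\,\pi[\ell])$.
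2. Estimate $G(h)=\sum_\Lambda\mathbb E\,\mathbf r_\Lambda[h_\Lambda(\mathbf x)]$ well enough to conclude that $G(h)\ge2sW/t$ or that $G(h)\le3sW/t$. In the first case, replace $\pi$ by $(1-\eta)\pi+\eta\pi^h$ and go to step 1.
3. For each $\Lambda$, train $h_\Lambda$ again with rewards $w\rho_\Lambda\mathbf 1\{\ell\in S\}$. Return $\pi^h$.

### 4.2. Theoretical Guarantee

**Theorem 7 (reduction to matches)** *Given a $(t,\frac1{2t})$-match learner, Algorithm 2 is an $(s,\delta)$-additive learner.*

**Proof** By (3), the rewards in steps 1 and 3 lie in $[0,1]$. In either step, their expectations sum to at most $sW$ over all matches and labels. Hence the total reward of the trained family is within $sW/t$ of that of the best family of linear classifiers.

We first bound the number of updates. The potential $\mathbb E[w\sum_{\ell\in S}\log(1/\pi[\ell])]$ is nonnegative and starts at no more than $sW\log K$. Put $z_\ell=\pi^h[\ell]/\pi[\ell]\in[0,t]$. At an update,
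$$\mathbb E\Bigl[w\sum_{\ell\in S}z_\ell\Bigr]=tG(h)\ge2sW.$$
Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, the potential falls by at least $\eta sW-\eta^2t^2sW=sW/(4t^2)$. There are thus at most $4t^2\log K$ updates, and the running time is polynomial.

Now fix a linear classifier $f$, and let $f_\Lambda$ maximize the same scores within $\Lambda$. The label $f(\mathbf x)$ wins every match that it enters. With $p=\pi(\mathbf x)[f(\mathbf x)]$, it follows that
$$\pi^f[f(\mathbf x)]=1-(1-p)^t\ge tp(1-p)^t .$$
When the updates stop, we therefore have
$$\mathbb E\bigl[w\,\mathbf 1\{f(\mathbf x)\in S\}(1-p)^t\bigr]\le G(f)\le G(h)+sW/t\le4sW/t .$$
The family trained in step 3 consequently satisfies
$$\mathbb E[w\,\pi^h(S)]\ge\mathbb E[w\,\pi^f(S)]-sW/t\ge\mathbb E[w\,\mathbf 1\{f(\mathbf x)\in S\}]-5sW/t .$$
This gives $L(\pi^h)\le L(f)+\delta W$. ∎

### 4.3. Sibling Algorithms

CSOVO and the pairwise learner of Diakonikolas et al. (2026a) are analyzed by summing errors over all pairs, so one noisy example can be charged for every rival label. Algorithm 2 charges it only for the matches drawn from $\pi$. Its potential is a logarithmic loss on an expanded training set of the kind used by Lin (2014). The plan of finding a short list and then classifying within it appears, for statistical purposes, in Brukhim et al. (2022).

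## 5. Matches under Log-concave Inputs

It remains to construct a match learner. The rewards can concentrate on a small and irregular part of the input space. We therefore study a probability distribution $\nu\le M\mu$, where $M\ge2$ and $\mu$ has a log-concave density.

We use the standard facts that log-concavity is preserved by projection, convolution and conditioning on a convex set, and that it implies exponential tails. A distribution is *isotropic* if it has mean zero and covariance $I$.

### 5.1. A Transportation Inequality

We need three known results. Here $\mathsf h$ is differential entropy and $Z$ is an independent standard Gaussian vector.

**(F1)** There is an absolute constant $C_0\ge1$ such that, for every isotropic log-concave $X$ in $\mathbb R^r$ and every $\alpha>0$,
$$\mathsf h(\sqrt\alpha X+Z)-\mathsf h(Z)\ge\alpha r/2-C_0\alpha^2r/4 .$$
This is the integrated form of the bound of Guan (2024), on which the solution of the slicing problem rests (Klartag and Lehec, 2025). With $A_\alpha=\operatorname{Cov}(X\mid\sqrt\alpha X+Z)$, that bound reads $\mathbb E\operatorname{Tr}A_\alpha^2\le C_0r$. The entropy difference has derivative $\frac12\mathbb E\operatorname{Tr}A_\alpha$ (Guo et al., 2005) and second derivative $-\frac12\mathbb E\operatorname{Tr}A_\alpha^2$, which gives (F1).

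**(F2)** If $Y$ has a log-concave density $e^{-V}$ on $\mathbb R^r$, then for all $\lambda\ge0$ (Fradelizi et al., 2016),
$$\log\mathbb E\,e^{-\lambda(V(Y)-\mathbb EV(Y))}\le r(\lambda-\log(1+\lambda))\le r\lambda^2/2 .$$

**(F3)** Let $q$ be a positive definite quadratic form, and let $\mu'$ have density $e^{-U}$ with $U-q/\kappa$ convex. Then every distribution $\omega$ has a coupling $(X,X')$ with $\mu'$ such that $\mathbb E\,q(X-X')\le\kappa\,\mathrm{KL}(\omega\|\mu')$ (Talagrand, 1996; Bobkov and Ledoux, 2000).

**Theorem 8 (transportation)** *For every $\delta\in(0,1)$ there is a constant $\kappa$ with the following property. Let $\mu$ be isotropic and log-concave, and let $\mathrm{KL}(\nu\|\mu)<\infty$ and $\mathbb E_\nu\mathbf x\mathbf x^\top\preceq(1+\delta)I$. Then some coupling $X\sim\nu$, $Y\sim\mu$ has a displacement matrix $\Sigma=\mathbb E(X-Y)(X-Y)^\top$ with*
$$\operatorname{Tr}(\Sigma-6\delta I)_+\le2\kappa\,\mathrm{KL}(\nu\|\mu).$$

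The linear dependence on the divergence is what will give polynomial time. It fails without the second-moment hypothesis. Conditioning an exponential variable to exceed $m$ has divergence $m$ and requires squared displacement $m^2$.

**Proof** We first show that, for every $\omega$ with bounded density relative to $\mu$ and every $0\preceq B\preceq I$,
$$\mathbb E_\omega\,\mathbf x^\top B\mathbf x+\kappa\,\mathrm{KL}(\omega\|\mu)\ge(1-\delta)\operatorname{Tr}B. \tag{4}$$
Both sides are affine in $B$, so we may assume that $B$ is an orthogonal projection $P$, of rank $r\ge1$.

On the range of $P$, let $Y_\mu$ and $Y_\omega$ denote $\sqrt\alpha P\mathbf x+Z$ under $\mu$ and $\omega$. Let $e^{-V}$ be the log-concave density of $Y_\mu$, and let $D=\mathrm{KL}(Y_\omega\|Y_\mu)\le\mathrm{KL}(\omega\|\mu)$. By (F2) and the variational formula for the divergence,
$$\lambda\bigl(\mathbb EV(Y_\mu)-\mathbb EV(Y_\omega)\bigr)\le D+r\lambda^2/2 .$$
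Since $\mathsf h(Y_\mu)=\mathbb EV(Y_\mu)$ and $\mathsf h(Y_\omega)=\mathbb EV(Y_\omega)-D$, we obtain
$$\mathsf h(Y_\omega)\ge\mathsf h(Y_\mu)-(1+1/\lambda)D-r\lambda/2 .$$
The Gaussian maximum-entropy bound gives $\mathsf h(Y_\omega)-\mathsf h(Z)\le\frac\alpha2\mathbb E_\omega|P\mathbf x|^2$. Together with (F1),
$$\mathbb E_\omega|P\mathbf x|^2\ge r\Bigl(1-\frac{C_0\alpha}2-\frac\lambda\alpha\Bigr)-\frac2\alpha\Bigl(1+\frac1\lambda\Bigr)D .$$
Taking $\alpha=\delta/C_0$, $\lambda=\alpha\delta/2$ and $\kappa=\frac2\alpha(1+\frac1\lambda)$ proves (4).

Next fix $0\prec B\preceq I$, and put $q(\mathbf x)=\mathbf x^\top B\mathbf x$ and $\mu_B\propto e^{-q/\kappa}\mu$. With $\omega=\mu_B$, inequality (4) says that $\kappa\log\mathbb E_\mu e^{-q/\kappa}\le-(1-\delta)\operatorname{Tr}B$. Hence
$$\kappa\,\mathrm{KL}(\nu\|\mu_B)\le\kappa\,\mathrm{KL}(\nu\|\mu)+2\delta\operatorname{Tr}B,\qquad \kappa\,\mathrm{KL}(\mu\|\mu_B)\le\delta\operatorname{Tr}B .$$
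Use (F3) to couple both $\nu$ and $\mu$ with $\mu_B$, and glue the two couplings. Since $q(\mathbf y+\mathbf y')\le2q(\mathbf y)+2q(\mathbf y')$, the resulting displacement matrix satisfies
$$\operatorname{Tr}\bigl(B(\Sigma-6\delta I)\bigr)\le2\kappa\,\mathrm{KL}(\nu\|\mu). \tag{5}$$

The displacement matrices of all couplings form a compact convex set, because the marginals are fixed and have finite second moments. By continuity, (5) is attainable for singular $B$ as well. The minimax theorem then gives one $\Sigma$ that satisfies (5) for all $0\preceq B\preceq I$. Maximizing over $B$ finishes the proof. ∎

### 5.2. Finding Directions

Define
$$\Delta(\mathbf v)=\bigl|\mathbb E_\nu e^{i\mathbf v\cdot\mathbf x}-\mathbb E_\mu e^{i\mathbf v\cdot\mathbf x}\bigr|,\qquad\|\mathbf v\|^2=\operatorname{Var}_\mu(\mathbf v\cdot\mathbf x).$$
A *$t$-polyhedron* is an intersection of at most $t$ open or closed halfspaces. The *discrepancy* of a set $P$ is $|\nu(P)-\mu(P)|$. The next lemma is proved in Appendix A. Its second part is a moment-matching argument of the kind used by Kane et al. (2013).

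**Lemma 9 (compactness)**

*(a) For all $t$ and $\delta>0$ there is $a\in(0,1)$ such that, if $\mu$ is log-concave and some $t$-polyhedron has discrepancy at least $\delta$, then some $\mathbf v$ has $\|\mathbf v\|\le1/a$ and $\Delta(\mathbf v)\ge2a$.*

*(b) For all $\sigma,\delta>0$ there is an integer $g\ge2$ with the following property. Let $T_0$ be a log-concave real variable with $\mathbb ET_0^2\le\sigma^2$. If a real variable $T$ has $|\mathbb ET^k-\mathbb ET_0^k|\le1/g$ for all $k\le g$, then $|\mathbb Ee^{iT}-\mathbb Ee^{iT_0}|\le\delta$.*

We cannot compute the coupling of Theorem 8, but a moment relaxation of it is enough. Moment relaxations and trimming are familiar from robust estimation (Kothari et al., 2018; Cheng et al., 2019).

**Lemma 10 (directions)** *For all $a\in(0,1)$ and $\sigma\ge1$, there are constants $c_1,\sigma_1>0$ and a procedure with the following property. Given $M$ and samples from a log-concave $\mu$ and from $\nu\le M\mu$, it runs in time $\mathrm{poly}(d,M)$. It returns a list $\mathcal U$ of vectors with $\|\mathbf u\|\le\sigma_1$ for which at least one of the following holds.*

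*(i) Some $\mathbf u\in\mathcal U$ has $\Delta(\mathbf u)\ge c_1$.*

*(ii) For every $\mathbf v$ with $\|\mathbf v\|\le\sigma$ and $\Delta(\mathbf v)\ge a$, some $\mathbf u\in\mathcal U$ has $\|\mathbf v-\mathbf u\|^2\le\|\mathbf v\|^2-a^2/100$.*

**Proof** We work in coordinates where $\mu$ is isotropic, so that $\|\cdot\|$ is the Euclidean norm. The procedure estimates these coordinates to inverse-polynomial accuracy. Since $\mathbb E_\nu|\mathbf x|^2\le Md$, the resulting perturbations fit within the slack below.

Put $\delta=a^2/(64\sigma^2)$ and $\Gamma=8/\delta$. For $B\succeq0$ of trace 1, define the concave function
$$F(B)=\mathbb E_\nu\min\{\mathbf x^\top B\mathbf x,\Gamma\}.$$
The procedure runs both constructions below and returns the union of their lists.

*Case 1: $\max F\ge1+\delta/4$.* Maximizing an empirical version of $F$ finds $B$ with $F(B)\ge1+\delta/8$. Put $q=\mathbf x^\top B\mathbf x$ and $\alpha=\delta/(16\Gamma)$. Then
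$$\mathbb E_\mu e^{-\alpha q}\ge1-\alpha,\qquad \mathbb E_\nu e^{-\alpha q}\le1-\alpha(1-\alpha\Gamma/2)F(B)\le1-\alpha(1+\delta/16).$$
For $\mathbf u\sim N(0,2\alpha B)$, we have $\mathbb E_{\mathbf u}e^{i\mathbf u\cdot\mathbf x}=e^{-\alpha q}$. Thus $\mathbb E\Delta(\mathbf u)\ge2c_1$, where $c_1=\alpha\delta/32$.

Since $\Delta\le2$ and $\mathbb E\|\mathbf u\|^2\le1$, a draw satisfies both $\Delta(\mathbf u)\ge c_1$ and $\|\mathbf u\|^2\le4/c_1$ with probability at least $c_1/4$. Drawing repeatedly and keeping the vectors that obey this norm bound gives (i).

*Case 2: $\max F<1+\delta/4$.* Write $\min\{q,\Gamma\}=\min_{z\in[0,1]}(zq+(1-z)\Gamma)$. By the minimax theorem, there is a function $z:\mathbb R^d\to[0,1]$ with
$$\lambda_{\max}\bigl(\mathbb E_\nu\,z\,\mathbf x\mathbf x^\top\bigr)+\Gamma\,\mathbb E_\nu(1-z)\le1+\delta/4 .$$
In particular, $\mathbb E_\nu z\ge1-\delta/4$. The distribution $\nu'=z\nu/\mathbb E_\nu z$ therefore satisfies
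$$\nu'\le(1+\delta/2)\nu,\qquad\mathbb E_{\nu'}\mathbf x\mathbf x^\top\preceq(1+\delta)I,\qquad\mathrm{KL}(\nu'\|\mu)\le\log2M .$$

Draw $\mathbf x_1,\dots,\mathbf x_N$ from $\nu$, with $N$ a sufficiently large polynomial. Take $g$ from Lemma 9(b), and let $\zeta=(\sigma\sqrt d)^{-g}/(2g)$. Consider the following semidefinite program. Its unknowns are a matrix $Q$ and linear functionals $\mathcal L_1,\dots,\mathcal L_N$ on the polynomials of degree at most $2g$ in $\mathbf y\in\mathbb R^d$.

1. Each $\mathcal L_n$ is nonnegative on squares, $\mathcal L_n(1)\le1+\delta$, and $\frac1N\sum_n\mathcal L_n(1)=1$.
2. For each monomial $m$ of degree at most $2g$, the average $\frac1N\sum_n\mathcal L_n(m)$ is within $\zeta$ of an estimate of $\mathbb E_\mu m$. The estimates have accuracy $\zeta/4$.
3. The matrix $\hat\Sigma=\frac1N\sum_n\mathcal L_n\bigl((\mathbf x_n-\mathbf y)(\mathbf x_n-\mathbf y)^\top\bigr)$ satisfies $\hat\Sigma\preceq7\delta I+Q$.
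4. $0\preceq Q\preceq5I$ and $\operatorname{Tr}Q\le2\kappa\log(2M)+1$.

To see that the program is feasible, take the coupling of $\nu'$ and $\mu$ from Theorem 8. Draw $\mathbf y_n$ from its conditional law given $\mathbf x_n$. Let $\mathcal L_n$ be evaluation at $\mathbf y_n$, multiplied by $Nz(\mathbf x_n)/\sum_jz(\mathbf x_j)$, and let $Q=(\Sigma-6\delta I)_+$. Constraint 4 holds because $\Sigma\preceq(4+2\delta)I$. Constraints 1–3 hold by Chebyshev's inequality.

The feasible region is polynomially bounded. Mixing each $\mathcal L_n$ with a tiny multiple of a Gaussian expectation, and adding a tiny multiple of $I$ to $Q$, gives a relative interior point. The ellipsoid method therefore finds a solution in polynomial time.

Take any solution and any $\mathbf v\ne0$ with $\|\mathbf v\|\le\sigma$. Nonnegative univariate polynomials are sums of squares. Hence, on polynomials in $\mathbf v\cdot\mathbf y$, the functional $\mathcal L_n$ is represented by a nonnegative measure on $\mathbb R\cup\{\infty\}$, where the mass at infinity affects only degree $2g$.

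Choose $n$ with probability $\mathcal L_n(1)/N$, and draw $T$ from the normalized finite part of its measure. Then
$$\mathbb E(\mathbf v\cdot\mathbf x_n-T)^2=\mathbf v^\top\hat\Sigma\mathbf v .$$
By constraint 2, the first $g$ moments of $T$ are within $1/g$ of those of $\mathbf v\cdot\mathbf x$ under $\mu$. We now pass from $\mathbb E_\nu e^{i\mathbf v\cdot\mathbf x}$ to $\mathbb E_\mu e^{i\mathbf v\cdot\mathbf x}$ in four steps.

- Replacing $\nu$ by its sample costs at most $\delta$, uniformly in $\mathbf v$. By symmetrization and contraction, the expected supremum of this error is $O(\sigma\sqrt{Md/N})$.
- Weighting the sample by $\mathcal L_n(1)$ costs at most $2\delta$, by constraint 1.
- Replacing $\mathbf v\cdot\mathbf x_n$ by $T$ costs at most $(\mathbf v^\top\hat\Sigma\mathbf v)^{1/2}$.
- Replacing $T$ by the projection of $\mu$ costs at most $\delta$, by Lemma 9(b).

Let $\mathcal V$ be spanned by the eigenvectors of $Q$ with eigenvalue at least $\delta$, and let $P$ project onto $\mathcal V$. Constraint 4 gives $\dim\mathcal V=O(\log M)$, and the four steps give
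$$\Delta(\mathbf v)\le4\delta+\bigl(8\delta\sigma^2+5\|P\mathbf v\|^2\bigr)^{1/2}.$$
If $\Delta(\mathbf v)\ge a$, it follows that $\|P\mathbf v\|^2\ge a^2/40$.

List the points of norm at most $2\sigma$ in a cubic lattice of $\mathcal V$ with covering radius $a/10$. There are $O(\sigma/a)^{\dim\mathcal V}=M^{O(1)}$ of them. The one nearest to $P\mathbf v$ satisfies
$$\|\mathbf v-\mathbf u\|^2\le\|\mathbf v\|^2-a^2/40+a^2/100\le\|\mathbf v\|^2-a^2/100 .$$
This gives (ii). We take $\sigma_1=\max\{2\sigma,2/\sqrt{c_1}\}+1$. ∎

### 5.3. Finding a Polyhedron

Lemma 10 recovers only part of a direction. We condition on that part and repeat, in the spirit of the iterative subspace method of Diakonikolas et al. (2025).

**Theorem 11 (detection)** *For all $t$ and $\delta>0$, there are constants $b,c>0$ and a procedure with the following property. Given $M$ and samples from a log-concave $\mu$ and from $\nu\le M\mu$, it returns a $b$-polyhedron in time $\mathrm{poly}(d,M)$. If some $t$-polyhedron has discrepancy at least $\delta$, the returned one has discrepancy at least $c$.*

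**Proof** Take $a$ from Lemma 9(a), and put $\lambda=a^3$ and $\sigma^2=2/\lambda$. Call $\Delta(\mathbf v)-\lambda\|\mathbf v\|^2$ the *value* of $\mathbf v$. Under the hypothesis, some vector has value at least $a$. Every such vector has $\Delta(\mathbf v)\ge a$ and $\|\mathbf v\|\le\sigma$. Take $c_1$ and $\sigma_1$ from Lemma 10, and let $\tau=\min\{c_1/9,\lambda a^2/1600\}$.

For each $\mathbf u\in\mathcal U$, take $J$ consecutive slabs around the mean of $\mu$, on each of which $\mathbf u\cdot\mathbf x$ ranges over an interval of length $\tau$. By Chebyshev's inequality, a constant $J$ suffices to cover $\mu$-mass $1-\tau$. Call a slab $G$ *large* if $\mu(G)\ge\beta:=\tau/J$. Call $\mathbf u$ *balanced* if $|\nu(G)-\mu(G)|\le\tau\mu(G)$ for all its large slabs. A subscript $G$ will mean that both distributions are conditioned on $G$.

Suppose that $\mathbf u$ is balanced. Its large slabs miss at most $2\tau$ of $\mu$ and $3\tau$ of $\nu$, and their discrepancies sum to at most $\tau$. On each slab, $e^{i\mathbf u\cdot\mathbf x}$ is constant up to $\tau$. Hence, for every $\mathbf v$,
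$$\Delta(\mathbf v)\le8\tau+\sum_{G\text{ large}}\mu(G)\,\Delta_G(\mathbf v-\mathbf u). \tag{6}$$
The law of total variance gives
$$\sum_{G\text{ large}}\mu(G)\,\|\mathbf v-\mathbf u\|_G^2\le\|\mathbf v-\mathbf u\|^2. \tag{7}$$

Suppose now that every vector in $\mathcal U$ is balanced. Taking $\mathbf v=\mathbf u$ in (6) gives $\Delta(\mathbf u)\le8\tau<c_1$, so alternative (ii) of Lemma 10 holds. Let $\mathbf v$ have value $\phi\ge a$, and take the $\mathbf u$ that (ii) supplies. By (6) and (7), there is a large slab within which $\mathbf v-\mathbf u$ has value at least
$$\phi+\lambda a^2/100-8\tau\ge\phi+\lambda a^2/200 .$$
On this slab, $\mu_G$ is log-concave and $\nu_G\le2M\mu_G$, so the argument can be repeated.

Values never exceed 2. After fewer than $D=\lceil400/(\lambda a^2)\rceil$ repetitions, we thus reach an intersection of slabs $G'$ whose list contains an unbalanced vector. This set has $\mu(G')\ge\beta^D$ and $\nu(G')\ge(\beta/2)^D$, and some slab $G$ has conditional discrepancy at least $\tau\beta$ in it. The discrepancies of $G'$ and $G'\cap G$ therefore sum to at least $\tau\beta^{D+1}$.

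The procedure explores all choices of vectors and slabs to depth $D$, using the density bound $2^DM$. It does not expand a set whose estimated mass under either distribution is below $\frac12(\beta/2)^D$. It meets polynomially many sets and returns the one with the largest estimated discrepancy. This proves the theorem with $b=2D$ and $c=\tau\beta^{D+1}/4$. ∎

### 5.4. Deciding a Match

We grow a tree with an entropy potential, as in the analysis of top-down induction by Kearns and Mansour (1999). All leaves are convex, so Theorem 11 applies in each of them.

**Theorem 12 (match learner)** *For every $t$ and $\delta>0$, there is a $(t,\delta)$-match learner.*

**Proof** Let $\mu$ be the input distribution. Define
$$\nu_\ell(G)=\mathbb E\bigl[\mathbf r[\ell]\,\mathbf 1\{\mathbf x\in G\}\bigr]\le\mu(G),\qquad R(G)=\sum_\ell\nu_\ell(G),\qquad R=R(\mathbb R^d).$$
If $R\le\epsilon$, any classifier suffices, so assume $R\ge\epsilon/2$. Take $b$ and $c$ from Theorem 11, and let
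$$n=\bigl\lceil2t\log(2t/\epsilon)/(c^2\delta^2)\bigr\rceil .$$

Start with the single leaf $\mathbb R^d$ and run $n$ rounds. In each round, examine every newly created leaf $G$ with $R(G)\ge\delta R/(b+1)^n$. Call a label *present* in $G$ if $\nu_\ell(G)\ge\delta R(G)/t$. For each present label, apply Theorem 11 to the normalized restrictions of $\mu$ and $\nu_\ell$ to $G$.

If a returned polyhedron $P$ has estimated discrepancy at least $3c/4$, split $G$ into $G\cap P$ and at most $b$ further convex pieces, according to the first violated constraint of $P$. The estimates have accuracy $c/4$. At the end, each leaf predicts the label with the largest estimated $\nu_\ell(G)$.

There are at most $(b+1)^n=\mathrm{poly}(1/\epsilon)$ leaves. Every call has density bound $M=2t(b+1)^n/(\delta^2\epsilon)$. Hence the time is polynomial. Below we treat the mass thresholds as exact; using estimates changes only absolute constants.

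Consider the potential
$$\Psi=\sum_{G\text{ leaf}}\sum_\ell\nu_\ell(G)\log\frac{\nu_\ell(G)}{\mu(G)}\le0 .$$
Initially, $\Psi\ge-R\log(t/R)$. By the log-sum inequality, a split does not decrease the contribution of any label. By Pinsker's inequality, it increases the contribution of the label that caused it by at least $c^2\nu_\ell(G)/2\ge c^2\delta R(G)/(2t)$. The total $R$-mass split in a round is nonincreasing from round to round. By the choice of $n$, the mass split in the last round is at most $\delta R$. The leaves that were too light to examine also have total mass at most $\delta R$.

Every other leaf $G$ was examined and not split. There, each $t$-polyhedron has conditional discrepancy below $\delta$ for every present label. The decision regions $C_\ell$ of a linear classifier on $\Lambda$ are $t$-polyhedra that partition $\mathbb R^d$. Thus
$$\sum_\ell\nu_\ell(G\cap C_\ell)\le\delta R(G)+\sum_{\ell\text{ present}}\nu_\ell(G)\bigl(\mu_G(C_\ell)+\delta\bigr)\le\max_\ell\nu_\ell(G)+2\delta R(G).$$
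Summing over the leaves, the tree loses at most $O(\delta)R$ against any linear classifier, with an absolute implied constant. Rescaling $\delta$ completes the proof. ∎

**Proof of Theorem 3** Theorem 12 supplies the match learner for Theorem 7, which supplies the additive learner for Theorem 5. The parameters $s$, $\delta$ and $t$ depend only on $A$ and $\gamma$. ∎

## 6. Bounded versus Unbounded Ambiguity

A statistical query algorithm sees the data only through expectations of $[-1,1]$-valued functions, each answered up to a tolerance. For such algorithms, the exponent must grow at least linearly with the ambiguity. The construction is that of Diakonikolas et al. (2020), and Diakonikolas et al. (2025) prove a related bound for partial labels. We include it to explain the hypothesis of Theorem 3.

**Theorem 13 (price of ambiguity)** *Fix an integer $A\ge1$ and let $K=2A$. Suppose that a statistical query algorithm reaches cost at most $1/4$, with probability at least $1/2$, on every task with standard Gaussian inputs, ambiguity $A$ and $\mathrm{OPT}=0$. Then, for large $d$, it makes $e^{\Omega(\sqrt d)}$ queries or uses tolerance below $\tau=2d^{-(2A-1)/8}$.*

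**Proof** Let $k=2A-1$. By the theorem of Hobby and Rice (1965), some $F:\mathbb R\to\{\pm1\}$ with at most $k$ sign changes $z_1<z_2<\cdots$ is orthogonal, under the Gaussian measure, to all polynomials of degree below $k$. We may assume that $F=(-1)^\ell$ on its $\ell$-th interval.

For a unit vector $\mathbf v$, put $F_{\mathbf v}(\mathbf x)=F(\mathbf v\cdot\mathbf x)$ and $\mathbf c[\ell]=\mathbf 1\{(-1)^\ell\ne F_{\mathbf v}(\mathbf x)\}$. The ambiguity is $A$, and the relabeling entropy is $\log A$. The scores $\sum_{j<\ell}(\mathbf v\cdot\mathbf x-z_j)$, with surplus labels copying the score of label 1, have cost zero.

Choose $e^{\Omega(\sqrt d)}$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. The Hermite expansion gives $|\mathbb EF_{\mathbf v}F_{\mathbf v'}|\le d^{-k/4}$. If a function $\psi$ with $|\psi|\le1$ has $|\mathbb E\psi F_{\mathbf v}|>\tau$ for $m$ of these vectors, then $m\tau\le(m+m^2d^{-k/4})^{1/2}$ by Cauchy–Schwarz. Hence $m\le d^{k/4}$.

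Answer every query as if the sign $F_{\mathbf v}(\mathbf x)$ were an independent fair coin. Each answer is valid within $\tau$ for all but $d^{k/4}$ vectors. The output $\pi$ has cost $(1-\mathbb E\psi F_{\mathbf v})/2$, where $\psi=\sum_\ell(-1)^\ell\pi[\ell]$. This exceeds $1/4$ for all but $d^{k/4}$ vectors. With $n$ queries and a uniformly random $\mathbf v$, the success probability is therefore at most $(n+1)d^{k/4}e^{-\Omega(\sqrt d)}$. ∎

## 7. Conclusion

Under log-concave inputs and bounded ambiguity, the cost of the best multiclass linear classifier can be approached within any fixed factor above 1, plus $\epsilon$, in time polynomial in $d$, $K$ and $1/\epsilon$. Without a bound on the ambiguity, statistical query algorithms cannot do so even when the optimal cost is zero. The entropy that Lin's transformation minimizes thus has a computational meaning.

The result is theoretical. Its exponent is not estimated, and its output is not a linear classifier. A natural next question is whether the exponents of $K$ and $1/\epsilon$ can be made independent of $\gamma$.

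## Appendix A. Proof of Lemma 9

**Proof** In a fixed dimension, log-concave laws with bounded second moments have uniformly exponential tails. Every sequence of them therefore has a subsequence that converges weakly and in all moments. The limit is log-concave, possibly degenerate, and has exponential tails.

(a) Project onto the span of the normals of the polyhedron, and change coordinates so that the projection of $\mu$ is isotropic. It thus suffices to treat isotropic $\mu$ in dimension at most $t$.

Suppose that the claim fails for $a=1/n$, with distributions $\mu_n$ and $\nu_n$, for every $n\ge2$. Along a subsequence, the dimension is fixed and $\mu_n$ converges to an isotropic log-concave $\mu_\infty$. The characteristic functions of $\mu_n$ and $\nu_n$ differ by less than $2/n$ on the ball of radius $n$. By Lévy's continuity theorem, $\nu_n$ also converges weakly to $\mu_\infty$. Since $\mu_\infty$ has a density, both convergences are uniform over convex Borel sets (Ranga Rao, 1962). This contradicts the discrepancy $\delta$.

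(b) Suppose that the claim fails for every $g$, with variables $T_0^{(g)}$ and $T^{(g)}$. Along a subsequence, $T_0^{(g)}$ converges weakly and in all moments to a law with exponential tails. Such a law is determined by its moments. Each moment of $T^{(g)}$ has the same limit, so $T^{(g)}$ converges weakly to the same law. The two expectations of $e^{iT}$ then have a common limit, a contradiction. ∎
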